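\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\rp}{\mathrm{RP}}
\newcommand{\bpp}{\mathrm{BPP}}
\newcommand{\fp}{\mathrm{FP}}
\newcommand{\sharpp}{\#\mathrm{P}}
\newcommand{\upcoup}{\mathrm{UP}\cap\mathrm{coUP}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\sol}{\mathrm{Sol}}

\title{Listing, Sampling, and Counting the Solutions of\\ Collapsing Electoral Control Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

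\begin{document}\sloppy
\maketitle

\begin{abstract}
Seven pairs of standard electoral control types have the same yes-instances under every election system~\cite{HHM20}. All seven concern destructive control by partition of candidates. Within each pair, a solution for one type can be turned into a solution for the other in polynomial time, given access to the winner problem~\cite{CCH25}. We ask whether the two types remain equivalent when one wants to list all solutions, draw one uniformly at random, or count them. We settle this for all seven pairs, in both directions, over the election systems with polynomial-time winner problems, under standard complexity assumptions.

If $\np\neq\rp$, exactly one of the seven pairs remains equivalent for polynomial-delay listing, for uniform sampling, and for counting within a polynomial factor. No pair remains equivalent for exact counting unless $\fp=\sharpp$, and none remains equivalent for having a fully polynomial randomized approximation scheme unless $\upcoup\subseteq\bpp$.

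The full classification uses artificial election systems, but familiar ones already show the effect. Under Borda with ties eliminated, the successful partitions can be efficiently listed, sampled, and approximately counted. For run-off partitions, which define the same decision problem, none of this is possible unless $\np=\rp$. In fact, up to three unordered solutions can be found in polynomial time, while it is NP-complete to decide whether there is a fourth. Under the top cycle, exact counting is \#P-complete for one of four mutually collapsing types and is in FP for the other three.
\end{abstract}

\section{Introduction}

The organizer of an election can often influence its outcome without touching a ballot, for example by choosing which candidates meet in a preliminary round. The complexity of such control attacks has been studied since the work of Bartholdi, Tovey, and Trick~\cite{BTT92}, and 44 control types are now regarded as standard.

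Some of these types coincide. Hemaspaandra, Hemaspaandra, and Menton~\cite{HHM20} found seven pairs that \emph{collapse}, meaning that both members have the same yes-instances under every election system. Carleton et al.~\cite{CCH24} proved that there is no eighth such pair. In a second paper~\cite{CCH25} they observed that equal decision problems need not have equally hard search problems, and then proved that these particular ones do: given access to the winner problem, any successful partition for one member of a pair can be converted into a successful partition for the other.

It is tempting to conclude that the members of a pair are interchangeable for every computational purpose. But the conversions of~\cite{CCH25} discard information. They typically locate a subelection in which the focus candidate fails and restage it as the first round. Exponentially many solutions may be sent to the same place, and most solutions of the target type may never be produced. This suggests our question: \emph{Do collapsing control types give equally good access to their whole sets of solutions?}

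We consider listing, uniform sampling, and three grades of counting. Under the assumptions shown in Table~\ref{t:summary}, the answer singles out one pair, the two winner models of destructive control by partition of candidates with ties eliminated. For that pair, restaging merges only linearly many solutions, and this is enough to transfer listing, sampling, and rough counting. It is the only such link within the collapsing classes: every pattern of easy and hard types in a class that respects it is realized by some election system. For exact counting, every pattern within a class is realized.

Natural systems show the effect too. Borda separates four of the seven pairs as to listing and sampling, and Borda with lexicographic tie-breaking separates a fifth. The reason is that a run-off partition can defeat the focus candidate by making a dangerous rival \emph{win} the other half. A hard constructive problem is thus hidden in the solution set of an easy destructive problem. It does not interfere with finding the first three solutions, and it makes finding the fourth NP-hard. The top cycle separates the exceptional pair as to exact counting.

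These tasks arise naturally. An attacker may have constraints that the model does not express, and so may want to inspect alternatives. And if groups are drawn by lot, the number of solutions, divided by the number of partitions, is the probability that the draw defeats the focus candidate. Our results show that a theorem about these tasks for one member of a collapsing pair cannot in general be reused for the other.

\section{Preliminaries}

\subsection{Elections and Election Systems}

An election is a pair $(C,V)$, where $C$ is a finite set of named candidates and $V$ is a collection of linear orders over $C$, listed one by one. We write $m=\|C\|$. An election system $\cale$ maps each election to a set of winners. As in~\cite{HHM20,CCH24,CCH25}, a system may read candidate names and may return no winners. Its winner problem $W_\cale$ asks whether a given candidate wins a given election.

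When $\cale$ and $V$ are clear and $S\subseteq C$, we write $W(S)$ for the set of winners when the votes are restricted to $S$. We let $U(S)=W(S)$ if $\|W(S)\|=1$, and $U(S)=\emptyset$ otherwise.

The margin $M(c,d)$ is the number of votes preferring $c$ to $d$ minus the number preferring $d$ to $c$, and $M(c,c)=0$. We say that $c$ \emph{beats} $d$ if $M(c,d)>0$. A \emph{Condorcet winner} of $S$ is a member that beats all other members. We use three concrete systems.
\begin{itemize}
\item In \emph{Borda}, each vote gives a candidate one point for each candidate ranked below it, and those with the most points win. With $s_S(c)=\sum_{d\in S}M(c,d)$, the score of $c$ in $S$ is $(\|V\|(\|S\|-1)+s_S(c))/2$. So the winners are the maximizers of $s_S$. Note that $\sum_{c\in S}s_S(c)=0$.
\item \emph{LexBorda} elects the Borda winner whose name is lexicographically first.
\item The \emph{top cycle} of a nonempty set is its smallest nonempty subset whose members beat all nonmembers. It is a singleton exactly when there is a Condorcet winner. If no two candidates tie, it consists of the candidates that reach all others along the ``beats'' relation.
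\end{itemize}
Given an antisymmetric integer matrix $w$ written in unary, McGarvey's construction~\cite{McG53} yields in polynomial time a vote collection with $M=2w$.

\subsection{Control Types and Collapses}

An instance is a triple $(C,V,p)$ with focus candidate $p\in C$. A partition is an ordered pair $(A,B)$ with $A\subseteq C$ and $B=C-A$. We call $A$ and $B$ its \emph{sides}; either may be empty. The candidates in the final round are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & ties eliminate (TE) & ties promote (TP)\\\hline
partition of candidates (PC) & $U(A)\cup B$ & $W(A)\cup B$\\
run-off partition of candidates (RPC) & $U(A)\cup U(B)$ & $W(A)\cup W(B)$
\end{tabular}
\end{center}
All control in this paper is destructive, so we omit the customary prefix ``DC-.'' A partition with final round $F$ \emph{succeeds}, or is a \emph{solution}, if $p\notin W(F)$ in the nonunique-winner model (NUW), and if $p\notin U(F)$ in the unique-winner model (UW).

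Under every election system, the same instances have solutions for the four \emph{TE types}
\[
\text{PC-TE-NUW},\quad \text{PC-TE-UW},\quad \text{RPC-TE-NUW},\quad \text{RPC-TE-UW},
\]
and the same holds for PC-TP-NUW and RPC-TP-NUW, which we call the two \emph{TP types}~\cite{HHM20}. These two \emph{classes} give the $6+1$ \emph{general collapsing pairs}. From now on, ``type'' means one of these six.

\subsection{Listing, Sampling, and Counting}

The following notions apply to any problem that assigns a finite set of solutions to each instance.

\begin{definition}
\begin{enumerate}
\item A \emph{lister} deterministically outputs each solution once, with polynomial delay before the first output, between outputs, and before halting~\cite{JYP88}. It has random-access memory and no space bound.
\item A \emph{sampler} is a randomized polynomial-time algorithm that outputs a solution or $\perp$. All solutions are equally likely, and if one exists then $\perp$ has probability at most $1/2$~\cite{JVV86}. The algorithm may draw uniform integers from ranges written in binary.
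\item An \emph{estimator} is a randomized polynomial-time algorithm that, with probability at least $3/4$, gives the number of solutions within a factor polynomial in the input size.
\item An \emph{FPRAS} gives that number within relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.
\item A \emph{counter} computes that number exactly in deterministic polynomial time.
\end{enumerate}
A problem is \emph{tame} if it has a lister, a sampler, and an FPRAS.
\end{definition}

\begin{definition}
A kind of algorithm \emph{transfers} from type $\calt_1$ to type $\calt_2$ if, for every $\cale$ with $W_\cale\in\p$, whenever $\calt_1$ has such an algorithm under $\cale$, so does $\calt_2$.
\end{definition}

Completeness for $\sharpp$ is under Turing reductions. We use the $\sharpp$-completeness of counting, in a bipartite graph, the perfect matchings~\cite{Val79a}, all matchings~\cite{Val79b}, and the independent sets~\cite{PB83}. If $W_\cale\in\p$, the number of solutions of each type is a $\sharpp$ function.

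\section{Related Work}

The closest work is that of Carleton et al.~\cite{CCH25}, which converts one solution into one solution. The map in Lemma~\ref{l:fibers} is their restaging map, which also underlies the collapses of~\cite{HHM20}; what we add there is the bound on its fibers. Chavrimootoo et al.~\cite{CCF26} give axiomatic criteria for collapses and separations and treat seven more election systems, at the level of decision problems. We know of no earlier comparison of collapsing types as to listing, sampling, or counting.

Wojtas et al.~\cite{WMMF14} introduced counting versions of control. They treat adding and deleting voters and candidates, but not partitions. Imber and Kimelfeld~\cite{IK21} give an FPRAS for the probability of losing under scoring rules when voters turn out at random. Our Borda algorithm shares their idea of writing defeat as a union over rivals and applying the method of Karp, Luby, and Madras~\cite{KLM89}. The decision complexity of Borda control, including membership in P for the TE types, is due to Neveling and Rothe~\cite{NR21}.

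The problem of finding a further solution when some are given was studied by Yato and Seta~\cite{YS03}. Farhat~\cite{Far26} shows that, for suitably paddable domains, its difficulty can be prescribed at finitely many levels by redesigning the witnesses. In our Borda result the election system and both notions of witness are standard. For self-reducible problems, estimation, approximation schemes, and almost-uniform sampling are equivalent~\cite{JVV86,SJ89}. Theorems~\ref{th:survivor} and~\ref{th:fpras} imply that for partition control an estimator need not yield an FPRAS, unless $\upcoup\subseteq\bpp$.

\section{Results}

We first prove the equivalences that hold for the exceptional pair and show where they stop. We then show that the other pairs have none of them, which completes the classification in Corollary~\ref{c:main}. Finally, we turn to Borda and the top cycle.

\subsection{Equivalences for One Pair}

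For an instance $(C,V,p)$, let
\[
\calk=\{S \mid p\in S\subseteq C \text{ and } U(S)\neq\{p\}\}.
\]
We call the members of $\calk$ \emph{upsets}.

\begin{lemma}\label{l:fibers}
Let $\sol$ be the solution set of an instance of PC-TE-NUW or of PC-TE-UW\@. For $(A,B)\in\sol$, let $\kappa(A,B)=A$ if $A\in\calk$, and let $\kappa(A,B)=U(A)\cup B$ otherwise. Then $\kappa$ maps $\sol$ to $\calk$, and every $S\in\calk$ satisfies
\[
1\leq\|\kappa^{-1}(S)\|\leq m+2.
\]
Both $\kappa$ and its fibers $\kappa^{-1}(S)$ are computable in polynomial time with oracle $W_\cale$.
\end{lemma}

\begin{proof}
If $A\notin\calk$, then $p\in B$ or $U(A)=\{p\}$, so $p$ is in the final round. Since the partition succeeds, $p$ does not uniquely win that round. Thus $\kappa(A,B)\in\calk$.

For $S\in\calk$, the partition $(S,C-S)$ eliminates $p$ in the first round, and $\kappa$ maps it to $S$. Any other member $(A,B)$ of the fiber has $U(A)\cup B=S$. Since $\|U(A)\|\leq1$, the set $B$ is $S$ or is $S$ with one candidate removed. This leaves at most $m+2$ partitions in all, and each can be tested with the oracle.
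\end{proof}

\begin{theorem}\label{th:survivor}
Let $\cale$ be any election system, and give all algorithms the oracle $W_\cale$. Consider PC-TE-NUW, PC-TE-UW, and the problem whose solutions are the upsets. Each of the following is possessed by all three problems or by none: (a)~a lister; (b)~a sampler; (c)~an estimator; (d)~a sampler together with an FPRAS.
\end{theorem}

\begin{proof}
It suffices to pass in both directions between $\sol$ and $\calk$. Write $f(S)=\|\kappa^{-1}(S)\|$.

(a) Given a lister for $\calk$, output the fiber of each upset it produces. For the converse we use the buffering idea known as the cheater's lemma~\cite{CK21}. Run the lister for $\sol$, apply $\kappa$ to each output, and append the result to a queue unless it has been seen before. (A trie makes this test fast.) Release one upset from the queue after every $m+2$ solutions, and empty the queue when the lister halts. Any $j(m+2)$ distinct solutions have at least $j$ distinct images, so the queue is nonempty whenever a release is due.

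(b) Given a sampled solution $\pi$, output $\kappa(\pi)$ with probability $1/f(\kappa(\pi))$. Given a sampled upset $S$, draw $j$ uniformly from $\{1,\dots,m+2\}$ and output the $j$th member of its fiber, if there is one. In both cases all outputs are equally likely, and an output occurs with probability at least $1/(2(m+2))$ if $\calk\neq\emptyset$. Take the first output of $O(m)$ independent attempts.

(c) We have $\|\calk\|\leq\|\sol\|\leq(m+2)\|\calk\|$.

(d) For uniform $S\in\calk$ and uniform $\pi\in\sol$,
\[
\|\sol\|=\|\calk\|\cdot\mathbb{E}[f(S)]
\qquad\text{and}\qquad
\|\calk\|=\|\sol\|\cdot\mathbb{E}[1/f(\kappa(\pi))].
\]
Each random variable is positive and varies by a factor of at most $m+2$. By Chebyshev's inequality, $O(m^2/\varepsilon^2)$ samples give its mean within relative error $\varepsilon/3$ with high constant probability. Multiply by the output of the given FPRAS, run with error $\varepsilon/3$ and amplified by taking medians. The sampler comes from~(b).
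\end{proof}

The sampler in part~(d) cannot be dropped, under an assumption that holds if factoring has no randomized polynomial-time algorithm~\cite{FK92}. Recall that UP is the class of NP sets having at most one witness per input.

\begin{theorem}\label{th:fpras}
Suppose $\upcoup\not\subseteq\bpp$. For either ordering $\calt_1,\calt_2$ of PC-TE-NUW and PC-TE-UW, there is a system $\cale$ with $W_\cale\in\p$ under which $\calt_1$ has an FPRAS and $\calt_2$ does not.
\end{theorem}

\begin{proof}
Let $L\in(\upcoup)-\bpp$. Every string $x$ has a unique certificate $y(x)\in\{0,1\}^n$ whose first bit tells whether $x\in L$. Here $n=n(|x|)>|x|$ is a polynomial, and the certificate can be recognized in polynomial time.

\emph{The system.} Fix $k\in\{1,3\}$ and reserve a name $\alpha$. Candidates named $(x,i,j)$, with $0\leq i\leq n$, form \emph{block $i$ of $x$}. A set $Z$ is \emph{proper} if, for some $x$, it consists of members of the blocks of $x$ and meets all $n+1$ of them. Let $\rho(Z)\in\{0,1,2\}^{n+1}$ list the sizes of these intersections modulo~3. A vector $\rho=(\rho_0,\dots,\rho_n)$ is \emph{marked} if $(\rho_1,\dots,\rho_n)=y(x)$ and either $x\notin L$ and $\rho_0=0$, or $x\in L$ and $\rho_0<k$.

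The system ignores the votes. If $\alpha\notin S$ or $S-\{\alpha\}$ is not proper, then $W(S)=\emptyset$. Otherwise,
\[
W(S)=\begin{cases}
\{\alpha\}&\text{if $\rho(S-\{\alpha\})$ is not marked,}\\
\emptyset&\text{if it is marked and $x\notin L$,}\\
S&\text{if it is marked and $x\in L$.}
\end{cases}
\]
This is computable in polynomial time, since membership in $L$ is needed only when the certificate is at hand. Only $\alpha$ is ever a unique winner.

\emph{Dense instances.} If $p\neq\alpha$, all partitions with $p\in A$ succeed. Suppose $p=\alpha$ and $C-\{\alpha\}$ is not proper. Then either none of its subsets is proper, or it has a member outside all blocks, or it has two members belonging to different strings. In the first case every partition succeeds. In the other two it suffices to put $\alpha$ and the offending members in $B$. So on all these instances at least $1/8$ of the partitions succeed, and testing random partitions gives an FPRAS.

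\emph{The remaining instances.} Let $p=\alpha$, and let $C-\{\alpha\}$ be proper, with string $x$ and block sizes $b_0,\dots,b_n$. Put $\mu=2^{-\min_i b_i}$. For a uniformly random partition, write $A'=A-\{\alpha\}$ and $B'=B-\{\alpha\}$. Call the partition \emph{broken} if $B'$ is not proper, or if $\alpha\in A$ and $A'$ is not proper. Broken partitions succeed. Their probability is
\[
\delta=1-\tfrac12\prod_i(1-2^{-b_i})-\tfrac12\prod_i(1-2^{1-b_i}),
\qquad\text{and}\qquad \mu\leq\delta\leq2(n+1)\mu.
\]
For each vector $\rho$, define three sets of unbroken partitions:
\[
E_1(\rho)\colon \alpha\in A,\ \rho(A')=\rho;\qquad
E_2(\rho)\colon \alpha\in A,\ \rho(B')=\rho;\qquad
E_3(\rho)\colon \alpha\in B,\ \rho(B')=\rho.
\]
The unbroken solutions are the union of these events over the marked $\rho$, with one exception. If $x\in L$ and the model is NUW, a tie in the final does not hurt $\alpha$, and only the events $E_1(\rho)$ are included. So the number of events in the union is
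\[
t=\begin{cases}3&\text{if $x\notin L$,}\\ k&\text{if $x\in L$ and the model is NUW,}\\ 3k&\text{if $x\in L$ and the model is UW.}\end{cases}
\]

Each event has probability $\frac12\prod_{i=0}^n a_i$. Here $a_i$ is the probability that a random subset of a $b_i$-element set has size congruent to $\rho_i$, is nonempty, and (for $E_1$ and $E_2$) is not the whole set. These numbers are easy to compute. Toggling one element changes the residue, so $a_i\leq1/2$. Each residue has probability within $\frac23 2^{-b_i}$ of $1/3$ and we exclude at most two subsets, so $|a_i-1/3|\leq3\mu$. Replacing the factors by $1/3$ one at a time shows that each event has probability within
\[
\eta=2(n+1)2^{-n}\mu\qquad\text{of}\qquad u=\tfrac12\,3^{-(n+1)}.
\]

The events are pairwise disjoint, except that $E_1(\rho)=E_2(\rho')$ when $\rho_i+\rho'_i\equiv b_i\pmod 3$ for all $i$. For marked $\rho$ and $\rho'$ this requires $y(x)=(2b_1\bmod3,\dots,2b_n\bmod3)$. Call the instance \emph{leaky} if that equation holds. We can test this in polynomial time, and on a leaky instance we learn $y(x)$. On any other instance, the probability of success is within $t\eta$ of $\delta+tu$.

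\emph{An FPRAS for $\calt_1$.} Choose $k=3$ if $\calt_1$ is the NUW type and $k=1$ if it is the UW type. Then $t=3$ for $\calt_1$, whether or not $x\in L$. If the instance is leaky we know $y(x)$. If $\varepsilon<6(n+1)2^{-n}$, we have time to find $y(x)$ by exhaustive search. In both cases we compute the exact answer from the formulas above. Otherwise we output $2^m(\delta+3u)$. The error in the probability is at most $3\eta\leq\varepsilon\mu\leq\varepsilon\delta$, and the true probability is at least $\delta$.

\emph{No FPRAS for $\calt_2$.} For $\calt_2$ we have $t=3$ if $x\notin L$, and $t\in\{1,9\}$ if $x\in L$. Given $x$, build the instance with all $b_i=4n$. If it is leaky, we can decide whether $x\in L$ directly. Otherwise $\mu=16^{-n}$ gives $\delta+9\eta=o(u)$, so the probability of success is $(t+o(1))u$. An FPRAS with $\varepsilon=1/10$ would determine $t$ for all long $x$ and put $L$ in $\bpp$.
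\end{proof}

\subsection{Independence of the Remaining Types}

One gap problem serves for listing, sampling, and estimation. A \emph{gap instance} is a pair $(G,k)$, where $G$ is a graph on $N$ vertices, $k$ is even, $4\leq k\leq N$, and the number of independent sets of size $k$ is either zero or at least $2^{(N+4)/3}$. Telling these cases apart is NP-hard. Indeed, take an Independent Set instance $(G_0,k_0)$ with $n$ vertices and $1\leq k_0\leq n$. Add $d$ disjoint edges on new vertices, where $d\in\{n+4,n+5\}$ makes $k=k_0+d$ even. A no-instance stays a no-instance, and a yes-instance gets at least $2^d\geq2^{(N+4)/3}$ independent sets of size $k$.

Call a partition \emph{lopsided} if some side has at most two candidates. There are at most $m^2+m+2$ lopsided partitions.

\begin{definition}
A type is \emph{wild} under $\cale$ if some polynomial-time function maps each gap instance $(G,k)$ to an instance with $N\leq m\leq N+4$ such that all solutions are lopsided if $G$ has no independent set of size $k$, and there are at least $2^{m/3}$ solutions otherwise.
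\end{definition}

\begin{proposition}\label{p:wild}
A wild type has no lister unless $\p=\np$, and has no sampler, estimator, or FPRAS unless $\np=\rp$.
\end{proposition}

\begin{proof}
Small gap instances can be solved directly, so let $m$ be large. Running a lister until it halts or has produced $m^2+m+3$ outputs decides the gap instance. A sampler outputs a partition that is not lopsided with probability at least $1/4$ on yes-instances, and never on no-instances. An estimator or FPRAS distinguishes $m^2+m+2$ from $2^{m/3}$. Each randomized case gives $\np\subseteq\bpp$, which implies $\np=\rp$~\cite{Ko82}.
\end{proof}

\begin{lemma}\label{l:tame}
Let $W_\cale\in\p$. A type is tame under $\cale$ if a polynomial-time algorithm, on each instance, either
\begin{enumerate}
\item[(i)] correctly reports that all solutions are lopsided, or
\item[(ii)] finds a set $D$ of at most four candidates such that every placement of $C-D$ on the two sides extends to a solution.
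\end{enumerate}
\end{lemma}

\begin{proof}
In case~(i), all solutions can be written down in polynomial time. In case~(ii), a lister runs through the placements of $C-D$ and tests the at most 16 extensions of each. At least $1/16$ of all partitions succeed, so testing random partitions gives a sampler and an FPRAS.
\end{proof}

We will combine systems in the spirit of hybrid elections~\cite{HHR09}. Given systems $\cale_0,\dots,\cale_{r-1}$ that ignore the votes, their \emph{hybrid} applies $\cale_i$ when $\|V\|\equiv i\pmod r$. Partitioning candidates does not change $\|V\|$, so each instance involves only one component. Hence a type is tame, or has a counter, under the hybrid if that is true under every component. It is wild, or $\sharpp$-hard to count, if that is true under some component. The hybrid of no systems is the system in which nobody ever wins.

\begin{theorem}\label{th:soft}
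Fix one of the two classes and any subset $H$ of it that contains both or neither of PC-TE-NUW and PC-TE-UW\@. There is a system $\cale$ with $W_\cale\in\p$ under which the types in $H$ are wild and the other types of the class are tame.
\end{theorem}

\begin{proof}
By taking hybrids, it suffices to build three systems with the following behavior. (The system $\cala_2$ is needed only for the TE class.)
\begin{center}
\begin{tabular}{c|cccc}
 & all three PC types & RPC-TE-NUW & RPC-TE-UW & RPC-TP-NUW\\\hline
$\cala_1$ & wild & tame & tame & tame\\
$\cala_2$ & tame & tame & wild & tame\\
$\cala_3$ & tame & wild & tame & wild
\end{tabular}
\end{center}
Reserve names $\alpha,\beta,\gamma$, and call all other candidates \emph{ordinary}. A set is \emph{good} if it equals $\{(G,k,v)\mid v\in I\}$ for some graph $G$, even $k\geq4$, and independent set $I$ of size $k$ in $G$. Good sets have even size and are recognizable in polynomial time. For a gap instance $(G,k)$, let $X$ be the set of candidates $(G,k,v)$ with $v$ a vertex of $G$. In the definitions below, $Y$ ranges over good sets, and every set not mentioned has no winner.

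\emph{System $\cala_1$.} Let $W(S)=\{\alpha\}$ if $\alpha\in S$ and $S-\{\alpha\}$ is nonempty and not good.

Every RPC final is contained in $\{\alpha\}$ and so has no winner. Thus all partitions succeed for the RPC types, which are therefore tame. For the PC types take $C=\{\alpha\}\cup X$ and $p=\alpha$. Each good $Y\subseteq X$ gives a solution with $A=\{\alpha\}\cup Y$. If there is no such $Y$, then $\alpha$ uniquely wins every set of size at least three that contains it, so all solutions are lopsided.

\emph{System $\cala_2$.} Let $W(\{\alpha,\beta\})=\{\alpha,\beta\}$, and let $W(S)=\{\alpha\}$ for all other $S$ containing $\alpha$. Let $W(\{\beta\}\cup Y)=\{\beta\}$.

\emph{System $\cala_3$.} Let $W(\{\alpha,\beta\})=\{\alpha,\beta\}$ and $W(\{\alpha,\gamma\})=\{\gamma\}$, and let $W(S)=\{\alpha\}$ for all other $S$ containing $\alpha$. Let $W(\{\beta,\gamma\}\cup Y)=\{\gamma\}$. Let $W(\{\beta\}\cup Z)=\{\beta\}$ for every even-sized set $Z$ of ordinary candidates.

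We verify the tame entries for these two systems using Lemma~\ref{l:tame}. If $C$ has no ordinary candidate, then $m\leq3$ and (i) holds. So let $x\in C$ be ordinary. Ordinary candidates never win, so if $p$ is ordinary then (ii) holds with $D=\emptyset$. If $p\in\{\beta,\gamma\}$, then $p$ wins only in sets with an even number of ordinary candidates. Place $x$ so that the side of $p$ has an odd number. Then $p$ loses the first election it enters, since a PC final has the same ordinary candidates as $B$. So (ii) holds with $D=\{x\}$.

Now let $p=\alpha$. In both systems $\alpha$ uniquely wins every set of size at least three that contains it, so (i) holds for the PC types. Under $\cala_2$, it is a winner of every final it reaches, so (i) also holds for both RPC types in the NUW model. This leaves RPC-TE-UW under $\cala_3$. If $\beta\notin C$, nobody advances from the side without $\alpha$, and (i) holds. If $\beta\in C$, put $\beta$ on one side, put $\alpha$ and (if present) $\gamma$ on the other, and place $x$ so that the side of $\beta$ has an even number of ordinary candidates. Then $\beta$ advances, and $\alpha$ either is eliminated or ties with $\beta$. So (ii) holds with $D=\{\alpha,\beta,\gamma,x\}\cap C$.

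For the wild entries let $p=\alpha$. Take $C=\{\alpha,\beta\}\cup X$ under $\cala_2$, and $C=\{\alpha,\beta,\gamma\}\cup X$ under $\cala_3$. Unless its side is $\{\alpha,\beta\}$ or $\{\alpha,\gamma\}$, which makes the partition lopsided, $\alpha$ advances alone from that side. Under $\cala_2$, it then fails to win uniquely exactly when the other side is $\{\beta\}\cup Y$ for a good $Y$. Under $\cala_3$, with either tie rule, it then fails to win exactly when the other side is $\{\beta,\gamma\}\cup Y$ for a good $Y$. So each good subset of $X$ gives its own solution, and all other solutions are lopsided.
\end{proof}

For exact counting, the restriction on $H$ disappears.

\begin{theorem}\label{th:exact}
Fix one of the two classes and any subset $H$ of it. There is a system $\cale$ with $W_\cale\in\p$ under which counting solutions is $\sharpp$-complete for the types in $H$ and is in $\fp$ for the other types of the class.
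\end{theorem}

\begin{proof}
We build four systems under which counting is $\sharpp$-complete for the types shown and is in $\fp$ for the rest of the six. Hybrids of these give the theorem.
\begin{center}
\begin{tabular}{ll@{\qquad\quad}ll}
$\calb_1$: & PC-TE-NUW, PC-TP-NUW & $\calb_2$: & PC-TE-UW\\
$\calb_3$: & RPC-TE-NUW, RPC-TP-NUW & $\calb_4$: & RPC-TE-UW
\end{tabular}
\end{center}
Since there are $2^m$ partitions, we may count the unsuccessful ones.

Reserve names $\alpha,\beta,\sigma,\tau$. An \emph{edge} is a candidate whose name is a pair $((u,c),(v,d))$ of a left and a right \emph{label}, where $c$ and $d$ are nonnegative integers called \emph{capacities}. A set is \emph{left-feasible} if no left label occurs on more of its edges than its capacity allows. \emph{Right-feasible} is defined in the same way. The number of left-feasible subsets of $C$ with a prescribed intersection with the reserved names is a power of two times a product, over the labels, of sums of binomial coefficients. So it is computable in polynomial time, and the same holds for right-feasible subsets. In each system, there are no winners other than those stated.

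\emph{Systems $\calb_1$ and $\calb_2$.} In $\calb_1$, both $\alpha$ and $\beta$ win $S$ if $\{\alpha,\beta,\sigma\}\subseteq S$ and $S$ is both left- and right-feasible. In $\calb_2$, $\alpha$ wins $S$ if $\{\alpha,\sigma\}\subseteq S$ and $S$ is left-feasible, and $\beta$ wins $S$ if $\{\beta,\sigma\}\subseteq S$ and $S$ is right-feasible.

In both, $\sigma$ never advances, so no RPC final has a winner. A PC final has a winner only if $\sigma\in B$. In that case $W(A)=\emptyset$ and the final is $B$. So for the PC types we must count the sets $B$ that $p$ wins, or uniquely wins. Under $\calb_1$ nobody uniquely wins, and under $\calb_2$ the sets that $p$ wins are counted by the formula above.

For hardness let $p=\alpha$, and let $C$ consist of $\alpha,\beta,\sigma$ and the edges of a bipartite graph, with all capacities~1. The sets won by both $\alpha$ and $\beta$ correspond to the matchings. Under $\calb_1$ these are all the sets that $\alpha$ wins. Under $\calb_2$ their number is the easily computed number of sets that $\alpha$ wins minus the number that it uniquely wins.

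\emph{Systems $\calb_3$ and $\calb_4$.} Say that $S$ \emph{favors $\alpha$} if $\{\alpha,\sigma\}\subseteq S$, $\tau\notin S$, and $S$ is left-feasible. Say that $S$ \emph{favors $\beta$} if $\{\beta,\tau\}\subseteq S$, $\sigma\notin S$, and $S$ is right-feasible. No set favors both, and the sets favoring a given candidate are easy to count. In both systems a favored candidate wins, and $W(\{\alpha,\beta\})=\{\alpha,\beta\}$. In $\calb_4$ we also let $W(\{\alpha\})=\{\alpha\}$ and $W(\{\beta\})=\{\beta\}$.

At most eight partitions have a side contained in $\{\alpha,\beta\}$. We correct for these by direct evaluation, and consider only the others. A candidate then wins a side exactly when that side favors it, so TE and TP agree. A PC final favors $\alpha$ only if $\sigma\in B$, and then $\alpha$ cannot have advanced from $A$. Hence $\alpha$ wins the PC final, and does so uniquely, exactly when $B$ favors $\alpha$. The same holds for $\beta$, so all PC counts are in $\fp$.

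Every RPC final is contained in $\{\alpha,\beta\}$. Let $h$ be the number of partitions in which both advance. Under $\calb_3$, nobody uniquely wins a final, and $\alpha$ wins in exactly $h$ partitions. Under $\calb_4$, a candidate wins exactly when its side favors it, which is easy to count, and $\alpha$ uniquely wins in exactly $h$ fewer partitions than it wins.

It remains to show that computing $h$ is $\sharpp$-hard. Take a bipartite graph with equally many left and right vertices and no isolated vertex. Give each left vertex capacity~1 and each right vertex $v$ capacity $\deg(v)-1$. Let $C$ consist of the edges and the four reserved names. Both $\alpha$ and $\beta$ advance exactly when $\{\alpha,\sigma\}$ and $\{\beta,\tau\}$ are on opposite sides and the edges on the side of $\alpha$ cover each left vertex at most once and each right vertex at least once. So $h$ is twice the number of perfect matchings.
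\end{proof}

\begin{corollary}\label{c:main}
Let $\calt_1,\calt_2$ be the members of a general collapsing pair, in either order.
\begin{enumerate}
\item If the pair is PC-TE-NUW and PC-TE-UW, then listers, samplers, and estimators transfer from $\calt_1$ to $\calt_2$. FPRASs do not, unless $\upcoup\subseteq\bpp$.
\item For the other six pairs, listers do not transfer unless $\p=\np$, and none of samplers, estimators, and FPRASs transfer unless $\np=\rp$.
\item For all seven pairs, counters do not transfer unless $\fp=\sharpp$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~1 is Theorems~\ref{th:survivor} and~\ref{th:fpras}. For part~2, apply Theorem~\ref{th:soft} with a set $H$ containing $\calt_2$ but not $\calt_1$, and use Proposition~\ref{p:wild}. For part~3, apply Theorem~\ref{th:exact} with $H=\{\calt_2\}$.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
Task & PC-TE-NUW and PC-TE-UW & Each of the other six pairs\\\hline
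Decision~\cite{HHM20} & yes & yes\\
Search~\cite{CCH25} & yes & yes\\
Listing & yes & no, unless $\p=\np$\\
Uniform sampling & yes & no, unless $\np=\rp$\\
Estimation & yes & no, unless $\np=\rp$\\
FPRAS & no, unless $\upcoup\subseteq\bpp$ & no, unless $\np=\rp$\\
Exact counting & no, unless $\fp=\sharpp$ & no, unless $\fp=\sharpp$
\end{tabular}
\caption{Whether efficient algorithms transfer within a general collapsing pair, over all election systems with polynomial-time winner problems. Each entry holds in both directions.}\label{t:summary}
\end{table}

\subsection{Concrete Complexities}

The systems above were built to order. We now give separations under standard systems. Under LexBorda every nonempty set has exactly one winner, so its TP types have the same solutions as the corresponding TE types. For LexBorda, the next two theorems therefore cover the TP pair as well.

\begin{theorem}\label{th:borda-pc}
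Under Borda and under LexBorda, PC-TE-NUW and PC-TE-UW are tame.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:survivor}, it suffices to treat the upsets. We have $\calk=\bigcup_{q\neq p}\calk_q$, where
\[
\calk_q=\Bigl\{S \Bigm| \{p,q\}\subseteq S\subseteq C \text{ and } \sum_{d\in S}\bigl(M(q,d)-M(p,d)\bigr)\geq\theta_q\Bigr\}.
\]
Here $\theta_q=1$ if the system is LexBorda and the name of $p$ precedes that of $q$, and $\theta_q=0$ otherwise. The summands are integers of absolute value at most $2\|V\|$. So, given decisions to include or exclude some candidates, dynamic programming over partial sums counts in polynomial time the members of $\calk_q$ that respect them. In particular, we can compute $\|\calk_q\|$ and draw a uniform member of $\calk_q$, one candidate at a time.

To list $\calk$, search the binary tree of such decisions depth-first, entering a node only if some $\calk_q$ has a member below it. Every node entered leads to an output, so the delay is polynomial.

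For sampling and approximation we follow~\cite{KLM89}. Let $T=\sum_q\|\calk_q\|$. If $T=0$ there are no upsets. Otherwise choose $q$ with probability $\|\calk_q\|/T$, draw $S$ uniformly from $\calk_q$, and keep $S$ if $q$ is the first candidate with $S\in\calk_q$. Each upset is kept with probability exactly $1/T$. Some upset is kept with probability $\|\calk\|/T\geq1/m$. Repetition gives a sampler, and $T$ times the fraction of $O(m/\varepsilon^2)$ trials that keep their set gives an FPRAS.
\end{proof}

In a run-off the order of the sides is irrelevant. We call an unordered partition a \emph{split}.

\begin{theorem}\label{th:borda-rpc}
Under Borda and under LexBorda, the following hold for RPC-TE-NUW and for RPC-TE-UW.
\begin{enumerate}
\item A polynomial-time algorithm finds three successful splits, or all of them if there are fewer than three.
\item Given an instance and three successful splits, it is NP-complete to decide whether there is a fourth.
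\item The type is wild.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Collect all successful lopsided splits. If $m\leq5$, there are no others. If $m>5$, also collect the splits $\{S,C-S\}$ for the first three upsets $S$ given by the lister above, or for all upsets if there are fewer. These splits succeed and are distinct, so we are done if there are three upsets.

Otherwise we have every split that eliminates $p$ in the first round. Suppose that a successful split has been missed. In it, $p$ advances and then fails in the final against some $q$, the unique winner of a side $S$ with $p\notin S$ and $\|S\|\geq3$. We claim that $q$ uniquely wins $\{q,a\}$ for some $a\in S-\{q\}$. If $s_S(q)>0$, take $a$ with $M(q,a)>0$. If not, all values of $s_S$ are zero, so the system is LexBorda and $q$ has the first name in $S$. Then take $a\neq q$ with $M(q,a)\geq0$.

Now the splits with smaller sides $\{q\}$, $\{q,a\}$, and $\{p,q\}$ all succeed. In the first two $q$ advances, so $p$ is eliminated or meets $q$. In the third $p$ is eliminated. They are distinct and lopsided, so we have already collected three splits.

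\emph{Parts 2 and 3.} Let $(G,k)$ be a gap instance with vertices $v_1,\dots,v_N$. The candidates are $p,q,a,z,v_1,\dots,v_N$, and $q$ has the lexicographically last name. Build votes with $M=2w$, where $w$ is antisymmetric,
\begin{align*}
w(q,p)&=1, & w(p,c)&=N+4\quad\text{for } c\notin\{p,q\},\\
w(q,a)&=1, & w(v_i,a)&=w(z,v_i)=1\quad\text{for all } i,\\
w(a,z)&=k+1, & w(v_i,v_j)&=1\quad\text{for each edge $\{v_i,v_j\}$ with } i<j,
\end{align*}
and $w$ is zero on all remaining pairs. Below, the \emph{score} of $c$ in $S$ means $\sum_{d\in S}w(c,d)$.

Suppose $S$ contains $p$ and some candidate outside $\{p,q\}$. Then $p$ scores at least $N+3$, $q$ scores at most~2, and everyone else scores at most $(N+1)-(N+4)$. So the only upset is $\{p,q\}$, which $q$ wins alone. Thus in either winner model, a split succeeds exactly when the side of $p$ is $\{p,q\}$ or $q$ advances from the other side.

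We determine the sets $S$ with $q\in S$ and $p\notin S$ from which $q$ advances. In both systems, $q$ needs the strictly highest score. The set $\{q\}$ qualifies. For a larger set, $q$ needs a positive score, since scores sum to zero. So $a\in S$, $q$ scores~1, and the requirement is that nobody else has a positive score. Let $I$ be the set of vertices in $S$.

If $z\notin S$ and $I\neq\emptyset$, the member of $I$ with least index scores at least~1. So the only possibility without $z$ is $\{q,a\}$, which does qualify.

If $z\in S$, a vertex in $I$ scores its number of later neighbors in $I$ minus its number of earlier neighbors in $I$. If $I$ contains an edge, the first vertex with a neighbor in $I$ has a positive score. If $I$ is independent, all its vertices score zero. Finally, $a$ scores $k-\|I\|$ and $z$ scores $\|I\|-k-1$. So $S$ qualifies exactly when $I$ is independent and has size $k$ or $k+1$.

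The successful splits are therefore the three with sides $\{p,q\}$, $\{q\}$, and $\{q,a\}$, and one more, with side $\{q,a,z\}\cup I$, for each independent set $I$ of size $k$ or $k+1$. The first three are lopsided and $m=N+4$, which proves part~3. A fourth exists exactly when $G$ has an independent set of size $k$. Membership in NP is clear, so part~2 follows.
\end{proof}

Our last result separates the pair of Theorem~\ref{th:survivor} under a neutral system.

\begin{theorem}\label{th:topcycle}
Under the top cycle, counting solutions is in $\fp$ for PC-TE-UW, RPC-TE-UW, and RPC-TE-NUW\@. It is $\sharpp$-complete for PC-TE-NUW, even when no two candidates tie.
\end{theorem}

\begin{proof}
\emph{The easy cases.} A \emph{subcube} is a set of partitions defined by requiring certain candidates to be in $A$ and certain candidates to be in $B$. Conflicting requirements give the empty subcube. Subcubes are closed under intersection, and their sizes are easy to compute.

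The event $U(A)=\{c\}$ is a subcube: it says that $c\in A$ and that every other candidate not beaten by $c$ is in $B$. These events are disjoint, so the indicator of $U(A)=\emptyset$ is one minus the sum of their indicators. The same holds for $B$. Hence each of the $O(m^2)$ possible values of $(U(A),U(B))$ has an indicator that is a signed sum of $O(m^2)$ subcube indicators. That pair determines the RPC final, which settles both RPC types.

For PC-TE-UW, fix the value $Q$ of $U(A)$. Then $p$ uniquely wins the final exactly when $p\in Q\cup B$ and $p$ beats every other member of $Q\cup B$. This is again a subcube, so the same method counts the unsuccessful partitions.

\emph{The hard case.} Let $G$ be a bipartite graph with parts $X$ and $Y$, with $n$ vertices and $i(G)$ independent sets. Put $h=n+3$. The candidates are $p$, the vertices, a set $D$ of size three, and sets $H_1$ and $H_2$ of size $h$. Let $R=X\cup H_1\cup H_2$. Build votes whose ``beats'' relation is the following tournament.
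\begin{itemize}
\item Every member of $R$ beats $p$, and $p$ beats every member of $D\cup Y$.
\item The set $D$ is a directed triangle, and each of its members beats all of $R\cup Y$.
\item All of $H_1$ beats all of $X$, all of $X$ beats all of $H_2$, and all of $H_2$ beats all of $H_1$.
\item If $x\in X$ and $y\in Y$ are adjacent in $G$, then $y$ beats $x$. In every other pair from $R\times Y$, the member of $R$ wins.
\end{itemize}
Orient the remaining pairs arbitrarily.

First let $p\in A$. If $A$ meets $R$, then $p$ is eliminated. This gives $N_0=(2^{\|R\|}-1)2^{\|Y\|+3}$ solutions. There are only $2^{\|Y\|+3}\leq2^h$ other partitions with $p\in A$.

Now let $p\in B$. If $B$ meets $D$, then $p$ reaches every finalist in at most two steps and wins. So let $D\subseteq A$. Every member of $A$ is then beaten by a member of $D$, so nobody advances and the final is $B$. At most $2\cdot2^h\cdot2^n=2^{2h-2}$ such sets $B$ miss $H_1$ or $H_2$.

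Suppose $B$ meets both, and let $I=B\cap(X\cup Y)$. If $I$ is independent, no member of $\{p\}\cup(B\cap Y)$ beats a member of the nonempty set $B\cap R$, so $p$ loses. Suppose instead that $I$ contains adjacent $x\in X$ and $y\in Y$. Then $p$ beats all of $B\cap Y$ and reaches $x$ through $y$. From $x$ it reaches all of $B\cap H_2$, then all of $B\cap H_1$, and then all of $B\cap X$. So $p$ wins.

The number of solutions is therefore
\[
N_0+(2^h-1)^2\,i(G)+r,\qquad\text{where}\quad 0\leq r\leq2^{2h-2}+2^h<(2^h-1)^2.
\]
Subtracting $N_0$, dividing by $(2^h-1)^2$, and rounding down gives $i(G)$.
\end{proof}

\section{Conclusion}

The seven general collapses preserve the complexity of deciding whether an attack exists and of finding one. Under the assumptions in Table~\ref{t:summary}, just one of them also preserves listing, sampling, and estimation, and none preserves exact counting or the existence of an FPRAS\@. Borda and the top cycle show that such differences occur for election systems in common study.

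The systems behind Theorems~\ref{th:fpras}, \ref{th:soft}, and~\ref{th:exact} read candidate names and may elect nobody. We have not determined whether the whole classification persists among neutral systems that always elect someone. In particular, it would be interesting to find a natural system that separates RPC-TE-NUW from RPC-TE-UW\@. The same questions can also be asked of the system-specific collapses in~\cite{CCH24,CCF26}.

\end{document}
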